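\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\title{On the blow-up threshold for reaction-diffusion PDE's\\ with kinetics that contract in a weighted $L^2$ norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Reaction-diffusion systems
\begin{equation}\label{pde}
\frac{\partial u}{\partial t}(\omega,t)=F(u(\omega,t))+D\Delta u(\omega,t),\qquad \omega\in\Omega\subset\R^m,
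\end{equation}
describe species that react and spread at different rates, and one would like to predict their behavior from that of the ODE $\dot x=F(x)$. Aminzare \cite{A} showed that if this ODE is contractive in the norm $|Px|$, then \eqref{pde} with no-flux boundary conditions is contractive in the corresponding $L^2$ norm, provided that $P^2D+DP^2>0$. (See \cite{AS} for diagonal weights, and \cite{Arcak} for an earlier use of the matrix inequality.) The theorem in \cite{A} assumes that $F$ is globally Lipschitz, although the examples given there are not. Without that assumption, an $L^2$ estimate does not by itself keep solutions bounded. We ask \emph{by how much the inequality $P^2D+DP^2>0$ must hold for contraction to prevent blow-up.}

A natural measure of the margin is
\begin{equation}\label{cdef}
c=c(P,D):=\min_{x\neq0}\frac{(Px)\cdot(PDx)}{|Px|\,|PDx|},
\end{equation}
which is positive exactly when $P^2D+DP^2>0$. For autonomous contractive $F$ of arbitrary growth, we prove that blow-up is impossible if
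\[
c>\max\{0,\,1-4/m\}.
\]
For $m\leq24$ we prove that this number cannot be lowered. Thus the condition of \cite{A} is the threshold up to dimension $4$, and the threshold is $1/5$ in dimension $5$, $1/3$ in dimension $6$, and so on. When $0<c<1-4/m$, we prove that solutions stay bounded if $|F(x)|\leq C(1+|x|)^q$ with
\[
q<\frac{m_*}{m_*-4},\qquad m_*:=m(1-c).
\]
This exponent is optimal in every dimension if $c\leq5/6$. It is optimal for every $c$ in this range if the contraction condition is imposed only on a neighborhood of the range of the solution, which is all that our estimates use. Optimality always refers to the class of all systems with a given value of $c$ and any number of species, not to each individual pair $(P,D)$.

The closest earlier work we know is that of Kostianko, Sun and Zelik \cite{KSZ}, who study systems with a one-sided bound on the Jacobian and a diffusion matrix with positive symmetric part. Their $H^2$ theory excludes blow-up in low dimensions, and leads to the growth exponent $m/(m-4)$, up to a small gain from higher integrability. Our results show that $m$ is to be replaced by $m_*$, so that in every dimension there is an explicit range of $c$ in which no growth condition is needed. Conditions that tie regularity to the dimension and the size of the ellipticity are familiar for quasilinear systems, from the work of Koshelev \cite{Kosh} and Kalita \cite{Kal}. Here the principal part is constant, and singularities come from the reaction term.

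\section{Main Result}

We consider \eqref{pde} together with the Neumann condition
\begin{equation}\label{bc}
\frac{\partial u}{\partial\mathbf n}=0\quad\text{on }\partial\Omega .
\end{equation}

\begin{assumption}\label{ass}
In \eqref{pde}, \eqref{bc}:
\begin{itemize}
\item $\Omega\subset\R^m$ is a smooth bounded domain.
\item $F\colon\R^n\to\R^n$ is of class $C^2$, with Jacobian $J_F$. It need not be globally Lipschitz.
\item $D=\diag(d_1,\dots,d_n)$ with $d_i>0$, and $P$ is symmetric and positive definite.
\end{itemize}
\end{assumption}

\begin{definition}
A solution on $[0,T)$ is a continuous function $u\colon\bar\Omega\times[0,T)\to\R^n$ that is $C^{2,1}$ on $\bar\Omega\times(0,T)$ and satisfies \eqref{pde}, \eqref{bc} there. It \emph{blows up} if $T<\infty$ and $u$ is unbounded.
\end{definition}

Every continuous initial condition gives a unique maximal solution, which either exists for all $t\geq 0$ or blows up (see, e.g., \cite{Smith}). For $t>0$, $u_t$ is a classical solution of the linearized problem.

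\begin{definition}
Let $|\cdot|$ be the Euclidean norm. The logarithmic norm associated with $|Px|$ is
\[
\mu_{2,P}(A)=\max_{|\xi|=1}\xi\cdot PAP^{-1}\xi .
\]
We call $F$ \emph{contractive on} a set $V\subset\R^n$ if $\sup_{x\in V}\mu_{2,P}(J_F(x))<0$.
\end{definition}

Throughout, $B:=PDP^{-1}$, so that $c$ is the cosine of the largest angle between $x$ and $Bx$. This is Gustafson's first antieigenvalue of $B$. The letters $C$ and $\delta$ denote positive constants that may change from line to line.

We need three lemmas before the main theorem. The first is Gustafson's min-max theorem \cite{G}, and the second is the known condition for $L^p$ dissipativity \cite{CM,Otten}. We include their short proofs.

\begin{lemma}\label{minmax}
We have $c>0$ if and only if $k:=\min_{s\geq0}\|sB-I\|<1$, and then $c=\sqrt{1-k^2}$. In that case $\langle X,BX\rangle\geq c\|X\|\|BX\|$ for all $\R^n$-valued $X$ in $L^2$ of any measure, and $c(I_N\otimes P,I_N\otimes D)=c$ for all $N$.
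\end{lemma}

\begin{proof}
Let $s$ attain the minimum. If $k<1$, then $s>0$, and $\|sBX-X\|\leq k\|X\|$ gives
\[
2s\langle X,BX\rangle\geq s^2\|BX\|^2+(1-k^2)\|X\|^2\geq2s\sqrt{1-k^2}\,\|X\|\|BX\|.
\]
In particular $c\geq\sqrt{1-k^2}$. Conversely, let $c>0$. Small multiples of $B$ show that $k<1$. The form $(sBx-x)\cdot Bx$ cannot be definite on the subspace where $|sBx-x|=k|x|$, since otherwise a small change of $s$ would lower the norm. So it vanishes at a unit vector $x$ of that subspace. For this $x$, $k$ is the sine of the angle between $x$ and $Bx$, whence $c\leq\sqrt{1-k^2}$. Finally, $k$ is the same for $B$ and $I_N\otimes B$.
\end{proof}

\begin{lemma}\label{Lp}
Let $2\leq p<\infty$ and $1-2/p\leq c$. If $w$ is $C^{2,1}$, satisfies \eqref{bc}, and $w\cdot(w_t-B\Delta w)\leq\mu|w|^2$, then $e^{-\mu t}\bigl(\int_\Omega|w|^p\bigr)^{1/p}$ is nonincreasing.
\end{lemma}

\begin{proof}
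Let $\xi=\partial_jw$, and let $\xi^*$ be its reflection in the line spanned by $w$. Then
\[
\partial_j(|w|^{p-2}w)\cdot B\partial_jw=\tfrac p2|w|^{p-2}\bigl(\xi+(1-\tfrac2p)\xi^*\bigr)\cdot B\xi\geq0 .
\]
Multiply the differential inequality by $|w|^{p-2}$ and integrate by parts.
\end{proof}

Lemma \ref{Lp} will control $u_t$. To pass from $u_t$ to $\Delta u$ without any bound on $F$, we use power weights, as in the theory of elliptic systems \cite{Kosh}. For $y\in\R^m$ put $r=|y|$, and let $\langle\cdot,\cdot\rangle_\lambda$ and $\|\cdot\|_\lambda$ refer to $L^2(r^{-\lambda}dy)$. Let $m\geq4$, $0\leq\lambda\leq m-3$, and let $v\in W^{2,\infty}(\R^m,\R^n)$ have compact support. Hardy's inequality and the boundedness of singular integrals on $L^2(r^{-\lambda}dy)$ for $|\lambda|<m$ \cite{Stein} give
\begin{equation}\label{CZ}
\|r^{-1}\nabla v\|_\lambda+\|\nabla^2v\|_\lambda\leq C_m\|\Delta v\|_\lambda .
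\end{equation}

\begin{lemma}\label{weighted}
Let $m\geq4$ and $c>0$. Consider the inequality
\begin{equation}\label{coercive}
\bigl\langle\Delta v-\lambda r^{-1}\partial_rv,\;B\Delta v\bigr\rangle_\lambda\geq\delta\|\Delta v\|_\lambda^2\qquad\text{for all $v$ as above.}
\end{equation}
\begin{enumerate}
\item If $m_*\geq4$, it holds for every $\lambda\in(0,mc)$.
\item If $m_*<4$, it holds for some $\lambda$ with $m-4<\lambda<\min\{mc,m-3\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $X=\Delta v$ and $X_1=r^{-1}\partial_rv$, and let $X_2$ be the tangential part of $r^{-1}\nabla v$. The Pohozaev identity for the vector field $r^{-\lambda-2}y$ reads
\[
\langle X,X_1\rangle_\lambda=\int r^{-\lambda-2}\Bigl[(\lambda+2)|\partial_rv|^2+\frac{m-\lambda-4}2|\nabla v|^2\Bigr]
=\frac{m+\lambda}2\|X_1\|_\lambda^2+\frac{m-\lambda-4}2\|X_2\|_\lambda^2 .
\]
Hence $X^*:=(m+\lambda)X_1-X$ satisfies
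\[
\|X^*\|_\lambda^2=\|X\|_\lambda^2+(m+\lambda)(\lambda+4-m)\|X_2\|_\lambda^2\leq\sigma_\lambda^2\|X\|_\lambda^2,
\]
where $\sigma_\lambda^2=1+2mC_m^2\max\{0,\lambda+4-m\}$. Since $X-\lambda X_1=\frac m{m+\lambda}\bigl(X-\frac\lambda mX^*\bigr)$, Lemma \ref{minmax} gives
\[
\langle X-\lambda X_1,BX\rangle_\lambda\geq\frac{mc-\lambda\sigma_\lambda}{m+\lambda}\,\|X\|_\lambda\|BX\|_\lambda .
\]
In the first case $\lambda<mc\leq m-4$, so $\sigma_\lambda=1$. In the second case $m-4<mc$, and $\sigma_\lambda\to1$ as $\lambda\downarrow m-4$.
\end{proof}

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, let $c=c(P,D)>0$, and put $m_*=m(1-c)$. Let $V\subset\R^n$ be any set with
\[
\mu:=\sup_{x\in V}\mu_{2,P}(J_F(x))<\infty .
\]
Suppose that either
\begin{enumerate}
\item[(a)] $m_*<4$, or
\item[(b)] $m_*\geq4$, and $|F(x)|\leq C(1+|x|)^q$ on $V$ for some $q>1$ with $q(m_*-4)<m_*$.
\end{enumerate}
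Then no solution with values in $V$ blows up. If $\mu<0$, every solution on $[0,\infty)$ with values in $V$ is bounded.
\end{theorem}

\begin{proof}
Let $u$ be a solution on $[0,T)$ with values in $V$, where $T<\infty$ or $\mu<0$. Fix $t_1\in(0,T)$. All constants below are independent of $t\in[t_1,T)$. The function $U=Pu$ satisfies
\begin{equation}\label{ell}
B\Delta U=U_t-\tilde F(U),\qquad \xi\cdot J_{\tilde F}(U)\xi\leq\mu|\xi|^2,
\end{equation}
where $\tilde F(x)=PF(P^{-1}x)$.

\emph{Step 1: global estimates.}\footnote{The $L^2$ part of this step is the usual $H^2$ estimate for monotone systems; compare \cite{KSZ}.} By Lemma \ref{Lp}, $\|U_t\|_{L^p}\leq Ce^{\mu t}$ whenever $2\leq p<\infty$ and $1-2/p\leq c$. Integration in time bounds $\|U\|_{L^2}$. Multiplying \eqref{ell} by $\Delta U$ gives
\[
\delta\|\Delta U\|_{L^2}^2\leq\|U_t\|_{L^2}\|\Delta U\|_{L^2}+\mu\|\nabla U\|_{L^2}^2 .
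\]
Since $\|\nabla U\|_{L^2}^2\leq\|U\|_{L^2}\|\Delta U\|_{L^2}$, we get $\|U\|_{H^1}+\|\Delta U\|_{L^2}\leq C$.

\emph{Step 2: a weighted estimate.} Let $\lambda=0$ if $m\leq3$, and otherwise let $\lambda$ be as in Lemma \ref{weighted}. We claim that
\begin{equation}\label{morrey}
\sup_{\omega_0\in\bar\Omega}\int_\Omega|\omega-\omega_0|^{-\lambda}|\Delta U|^2\,d\omega\leq C .
\end{equation}
For $m\leq 3$ this is Step 1, so let $m\geq4$. Glue two copies of $\bar\Omega$ along the boundary, using the signed distance to $\partial\Omega$ as a coordinate, and extend $U$ evenly. By \eqref{bc}, the extension is in $W^{2,\infty}$. Around any $\omega_0$ there are coordinates $y$, $|y|<R_0$, in which \eqref{ell} holds with $\Delta$ replaced by
\[
\Delta'=\sum a_{jk}\partial_j\partial_k+\sum a_j\partial_j,\qquad|a_{jk}(y)-\delta_{jk}|\leq C|y|,\quad|a_j|\leq C .
\]
The radius $R_0$, these constants, and the distortion of distances are uniform in $\omega_0$.

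Let $R<\min\{1,R_0\}$, and let $\chi$ be a smooth cutoff, equal to $1$ for $r\leq R/2$ and supported in $r<R$. With all derivatives taken in $y$, put $v=\chi U$, $X=\Delta v$ and $Y=X-\lambda r^{-1}\partial_rv$. Define $E_1$ and $E_2$ by
\[
\dv(\chi^2r^{-\lambda}\nabla U)=r^{-\lambda}\chi\,(Y+E_1),\qquad\chi\Delta'U=X+E_2 .
\]
Terms containing derivatives of $\chi$ are supported in $r\geq R/2$ and involve only $U$ and $\nabla U$. So Step 1 and \eqref{CZ} give
\[
\|E_1\|_\lambda\leq C_R,\qquad\|E_2\|_\lambda+\|\chi\nabla U\|_\lambda\leq C_0R\|X\|_\lambda+C_R,\qquad\|Y\|_\lambda\leq C_0\|X\|_\lambda,
\]
with $C_0$ independent of $R$. Since $\lambda<mc$, there is a finite $p$ with $\lambda/m<1-2/p\leq c$, and H\"older's inequality gives $\|\chi U_t\|_\lambda\leq C$.

Multiply \eqref{ell} by $\dv(\chi^2r^{-\lambda}\nabla U)$, and integrate the reaction term by parts:
\[
\langle Y+E_1,B(X+E_2)\rangle_\lambda\leq\langle Y+E_1,\chi U_t\rangle_\lambda+\mu\|\chi\nabla U\|_\lambda^2 .
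\]
By \eqref{coercive}, this implies $\delta\|X\|_\lambda^2\leq C_1R\|X\|_\lambda^2+C_R(1+\|X\|_\lambda)$, with $C_1$ independent of $R$. Fixing $R$ small, we bound $\|X\|_\lambda$, and hence $\|\chi\Delta'U\|_\lambda$. Together with Step 1, this proves \eqref{morrey}.

\emph{Step 3: the uniform bound.} Let $S(s)$ be the Neumann heat semigroup. Its kernel has mass one, and for $s\leq1$ it satisfies a Gaussian upper bound \cite{Davies}. It is therefore at most $Cs^{-(m-\lambda)/2}|\omega-\omega_0|^{-\lambda}$. Jensen's inequality and \eqref{morrey} give
\[
\|S(s)\Delta u\|_\infty\leq Cs^{-1-\theta},\qquad\theta:=\frac{m-\lambda}4-1 .
\]
In case (a) we have $\theta<0$, and in case (b) we have $\theta>0$. From $S(h)u=S(1)u-\int_h^1S(s)\Delta u\,ds$ we obtain
\[
\|S(h)u(\cdot,t)\|_\infty\leq C(1+h^{-\theta}),\qquad0<h\leq1 .
\]
In case (a), let $h\to0$.

In case (b) we have $(q-1)(m_*-4)<4$, so we can take $\lambda$ so close to $mc$ that $(q-1)\theta<1$. If $u$ were unbounded, there would be times $t$ at which $M:=\|u(\cdot,t)\|_\infty=\max_{s\leq t}\|u(\cdot,s)\|_\infty$ is arbitrarily large. Apply Duhamel's formula to each component of \eqref{pde} on $[t-h,t]$, with $h=\varepsilon M^{1-q}$ and $\varepsilon$ small and fixed. This gives
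\[
M\leq C(1+h^{-\theta})+ChM^q\leq C_\varepsilon M^{(q-1)\theta}+M/2,
\]
which is false for large $M$.
\end{proof}

\begin{corollary}\label{uniform}
If $V=\R^n$ and $\mu<0$ in Theorem \ref{main}, then all maximal solutions are global, and any two of them satisfy $\|u(\cdot,t)-v(\cdot,t)\|_\infty\leq C_{u,v}\,e^{\mu t}$.
\end{corollary}

\begin{proof}
Both solutions are global and bounded, so $w=u-v$ solves a linear parabolic system with a bounded potential. Hence $\|w(\cdot,t+1)\|_\infty\leq C\|w(\cdot,t)\|_{L^2}$. Now apply Lemma \ref{Lp} to $Pw$ with $p=2$, which is the estimate of \cite{A}.
\end{proof}

\noindent\textbf{Example 1.} The weight used for the biochemical model in \cite{A} has the form $|Px|^2=(x_1+x_2)^2+\gamma x_2^2$ with $\gamma>0$. In suitable orthonormal coordinates,
\begin{equation}\label{two}
B=\begin{bmatrix}d_1&s\\0&d_2\end{bmatrix},\qquad s=\frac{|d_1-d_2|}{\sqrt\gamma}.
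\end{equation}
Identify $\R^2$ with $\C$. The quotient $(Bx)/x$ runs over the circle with center $(d_1+d_2-is)/2$ and radius $\frac12\sqrt{(d_1-d_2)^2+s^2}$. Therefore
\[
c=\frac{2(d_1+d_2)\sqrt{d_1d_2}-s\sqrt{(d_1-d_2)^2+s^2}}{(d_1+d_2)^2+s^2}.
\]
Whenever this exceeds $\max\{0,1-4/m\}$, Corollary \ref{uniform} applies to every $F$ that is contractive on $\R^2$ for this weight. For $m\leq4$ the requirement is just $s^2<4d_1d_2$.

\section{Diffusion-induced blow-up of contractive systems}

In this section we show to what extent Theorem \ref{main} is optimal.

\begin{definition}
A pair $(P,D)$ \emph{admits blow-up} in dimension $m$ with exponent $q$ if there is a smooth $F\colon\R^n\to\R^n$ such that:
\begin{enumerate}
\item $|F(x)|\leq C(1+|x|)^q$ on $\R^n$;
\item on the unit ball of $\R^m$, some smooth solution of \eqref{pde}, \eqref{bc} blows up;
\item $F$ is contractive on $\R^n$.
\end{enumerate}
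It \emph{weakly admits blow-up} if 3 is replaced by contractivity on an open set containing the range of that solution.
\end{definition}

\begin{theorem}\label{sharp}
Let $m\geq1$ and $q>1$. In parts 1--3, let $0<c<1$ and $m_*=m(1-c)$.
\begin{enumerate}
\item If $q(m_*-4)>m_*$, some pair with $c(P,D)=c$ weakly admits blow-up with exponent $q$.
\item If $q(m_*-4)>m_*$ and $c\leq5/6$, some pair with $c(P,D)=c$ admits blow-up with exponent $q$.
\item There is an absolute constant $K$ such that, if $m_*\geq K$, some pair with $c(P,D)=c$ admits blow-up with exponent $1+K/m_*$.
\item For every $\varepsilon>0$, some pair with $-\varepsilon<c(P,D)<0$ admits blow-up with exponent $q$.
\end{enumerate}
\end{theorem}

Theorems \ref{main} and \ref{sharp} immediately give the following answer to our question.

\begin{corollary}\label{threshold}
Let $c_m$ be the supremum of $c(P,D)$ over all systems in dimension $m$ that satisfy Assumption \ref{ass}, have $F$ contractive on $\R^n$, and have a solution that blows up. Then
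\[
c_m=\max\{0,1-4/m\}\quad\text{for }m\leq24,\qquad 1-K/m\leq c_m\leq1-4/m\quad\text{for }m\geq25 .
\]
\end{corollary}

We do not determine the exact value of $c_m$ for $m\geq25$.

As in \cite{PS,Mooney}, we first construct the solution and then the equation. Self-similar functions that rotate in logarithmic time were used for linear equations with complex coefficients in \cite{Mooney}. The difficulty here is that $B\Delta U-U_t$ must be a \emph{monotone function of $U$}, which is a condition on all pairs of points of space-time. We meet it by superposing many speeds of rotation. The proof uses four lemmas.

Fix $\beta=1/(q-1)$ and $b=e^{i\varphi}$. We use the variables $\rho=|\omega|^2$ and $\tau=T-t$, and write
\[
\zeta=(\rho,\tau)\in Z:=[0,\infty)^2\setminus\{0\},\qquad
\Delta=4\rho\,\partial_\rho^2+2m\,\partial_\rho,\qquad\cL=b\Delta+\partial_\tau .
\]
On the $\zeta$-plane we use the $\ell^1$ norm, so $|\zeta|=\rho+\tau$. On $\C^N$ we use the real inner product. For a smooth map $u\colon Z\to\C^N$, put
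\[
M_u(\zeta,\zeta')=\bigl(u(\zeta)-u(\zeta')\bigr)\cdot\bigl(\cL u(\zeta)-\cL u(\zeta')\bigr),\qquad H_u=du\cdot d\cL u .
\]
Thus $H_u$ is a quadratic form at each point. Both $M_u$ and $H_u$ are sums over the components of $u$. We call $u$ \emph{homogeneous} if each component satisfies $u_j(s\zeta)=s^{-\beta-i\nu_j}u_j(\zeta)$ for all $s>0$, with $\nu_j\in\R$. Then $M_u$ is homogeneous of degree $-2\beta-1$.

Let $\cK$ be the set of pairs $\zeta\neq\zeta'$ with $1=|\zeta|\leq|\zeta'|$, compactified by adding the pairs $(\zeta,\infty)$ and the infinitesimal pairs, which consist of a point and a unit direction. The infinitesimal pairs form a closed subset $\cK_0$. For homogeneous $u$, the function
\[
\tilde M_u=M_u/\min\{1,|\zeta-\zeta'|^2\}
\]
extends continuously to $\cK$. It equals $u\cdot\cL u$ at $(\zeta,\infty)$, and $H_u$ on $\cK_0$.

Our building blocks are the homogeneous functions $w_{z,\nu}=\tau^{-\beta-i\nu}e^{z\rho/\tau}$, with $\re z<0$ and $\nu\in\R$. They are smooth on $Z$ and vanish to infinite order at $\tau=0$. With $y=\rho/\tau$,
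\begin{equation}\label{Lw}
\cL w_{z,\nu}=\tau^{-1}(W_0+W_1y-i\nu)\,w_{z,\nu},\qquad W_0=2mbz-\beta,\quad W_1=4bz^2-z .
\end{equation}

\begin{definition}
A \emph{profile} is a complex random variable $z$ with constant real part $-a<0$, taking values in a compact set on which $\re W_0>1$ and $\re W_1>0$. It is \emph{monotone} if, for all $\ell>0$,
\[
\Theta(\ell):=\E\re\Bigl[\,\overline{(e^{z\ell}-1)}\,\bigl((W_0+W_1\ell)e^{z\ell}-W_0\bigr)\Bigr]>0 .
\]
\end{definition}

Writing $z=-a-i\gamma$ and $f(x)=x/(e^x-1)$, we have
\begin{align}
\Theta(\ell)&=\E\Bigl\{|e^{z\ell}-1|^2\,\re\bigl[W_0+(4bz-1)f(-z\ell)\bigr]\Bigr\},\label{Th1}\\
e^{a\ell}\Theta(\ell)&=\E\Bigl\{2\re W_0\,(\cosh a\ell-\cos\gamma\ell)+\ell\re\bigl[W_1(e^{-a\ell}-e^{-i\gamma\ell})\bigr]\Bigr\}.\label{Th2}
\end{align}
The real part in \eqref{Th1} is continuous in $(z,\ell)$ for $\re z<0$ and $\ell\in[0,\infty]$. If $\re W_0>1$, then $\re(bz)>0$, and this real part is positive at $\ell=0$ and at $\ell=\infty$. Consequently
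\begin{equation}\label{Thlow}
\Theta(\ell)\geq\delta\hat\ell^{\,2},\qquad\hat\ell:=\min\{1,\ell\},
\end{equation}
holds for small $\ell$ for every profile, and for all $\ell\geq0$ for a monotone profile.

\begin{lemma}\label{profiles}
\begin{enumerate}
\item Let $0<\varphi<\pi/2$ and $4(\beta+1)<m(1-\cos\varphi)$. Then there is a profile. If also $\tan(\varphi/2)\geq3/10$, there is a monotone profile.
\item There is an absolute constant $K_0$ such that a monotone profile exists whenever $0<\varphi<\pi/2$ and $\frac m{100}\sin^2\varphi-\beta\geq K_0$.
\item For every $m$ and $\beta$, a monotone profile exists for some $\varphi>\pi/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. At $z_0=(e^{-i\varphi}-1)/8$ we have
\[
\re W_0=\frac{m(1-\cos\varphi)}4-\beta>1,\qquad W_1=\frac{i\sin\varphi}8=i\gamma .
\]
For $z=(1-\varepsilon)z_0$ we get $\re W_1=-\varepsilon(1-\varepsilon)\re z_0>0$. So this constant $z$ is a profile for small $\varepsilon>0$. By the continuity noted above, it is monotone for small $\varepsilon$ if $\Theta>0$ at $z_0$. With $x=\gamma\ell$ and $\kappa=a/\gamma=\tan(\varphi/2)$, \eqref{Th2} gives at $z_0$
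\[
e^{a\ell}\Theta(\ell)>2\cosh\kappa x-2\cos x-x\sin x .
\]
For $x\leq2\pi$ the right side is nonnegative, because
\[
2-2\cos x-x\sin x=4\sin\tfrac x2\,\bigl(\sin\tfrac x2-\tfrac x2\cos\tfrac x2\bigr)\geq0 .
\]
For $x\geq2\pi$ and $\kappa\geq3/10$ we have $2\sinh\kappa x\geq x$, by convexity and $2\sinh(3\pi/5)>6.4>2\pi$. Hence $2\cosh\kappa x\geq\sqrt{4+x^2}\geq2\cos x+x\sin x$.

2. Put $\sigma=\sin\varphi$ and $a=\sigma^2/50$, and let $\gamma$ be uniformly distributed on $[\sigma/40,\sigma/20]$. Then
\[
\re W_0\geq2m(\gamma\sigma-a)-\beta\geq K_0,\qquad\re W_1\geq a-4\gamma^2-8a\gamma\sigma>0 .
\]
With absolute constants, $|W_1|\leq C\sigma$, $|\partial_\gamma W_1|\leq C$, and $\E(1-\cos\gamma\ell)\geq\delta\min\{1,\sigma^2\ell^2\}$. The expectation of the second term in \eqref{Th2} is at least $-C\sigma^2\ell^2$. It is also at least $-\ell\,|\E W_1e^{-i\gamma\ell}|$, which is at least $-C$ by integration by parts in $\gamma$. Thus
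\[
e^{a\ell}\Theta(\ell)\geq(2\delta K_0-C)\min\{1,\sigma^2\ell^2\},
\]
and a large $K_0>1$ works.

3. Take $\varphi=\pi/2+4\varepsilon$ and $z=-Re^{-3i\varepsilon}$. Then $bz=-iRe^{i\varepsilon}$ and $\re(bz^2)=R^2\sin2\varepsilon$. So $z$ is a profile if $\varepsilon>0$ is small and $R$ is then taken large. With $x=R\ell$, the real part in \eqref{Th1} equals
\[
R\im\bigl[e^{i\varepsilon}\bigl(2m+4f(xe^{-3i\varepsilon})\bigr)\bigr]+O(1)
=R\bigl[\varepsilon\bigl(2m+4f(x)-12xf'(x)\bigr)+O(\varepsilon^2)\bigr]+O(1).
\]
The errors are uniform in $x\geq0$, because $f$ and its derivatives decay exponentially in a sector around the positive axis. Since $f>0$ and $f'<0$ on that axis, the expression is positive for small $\varepsilon$ and large $R$.
\end{proof}

\begin{lemma}\label{homog}
Suppose that a profile exists. Then there is an injective homogeneous map $u^0=(w,v_1,v_2)\colon Z\to\C^N$ such that $\tilde M_{u^0}>0$ on $\cK_0$, and on all of $\cK$ if the profile is monotone. The components of $w$ are multiples of functions $w_{z,\nu}$, and
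\[
v_1=|\zeta|^{-\beta}+A_1\tau|\zeta|^{-\beta-1},\qquad v_2=\tau|\zeta|^{-\beta-1}+A_2\tau^2|\zeta|^{-\beta-2},
\]
with $A_1,A_2>0$. Moreover, $\re\cL v_1(\rho,0)=\alpha\rho^{-\beta-1}$ with $\alpha>0$.
\end{lemma}

\begin{proof}
Let $\cK'=\cK$ if the profile is monotone, and $\cK'=\cK_0$ otherwise. Call an element of $\cK$ \emph{terminal} if all its finite points have $\tau=0$.

\emph{Step 1: pairs that are not terminal.} Let $\nu$ be a centered Gaussian variable, independent of $z$, with
\[
k(s):=\E e^{-i\nu s}=e^{-\Lambda s^2},\qquad\Lambda\geq1 .
\]
The map $(z,\nu)\mapsto\tilde M_{w_{z,\nu}}\in C(\cK)$ is continuous and grows at most polynomially in $\nu$. So its expectation $\bar M$ exists in $C(\cK)$. Clearly $\bar M=0$ at terminal pairs. We claim that, for large $\Lambda$, $\bar M>0$ at all other elements of $\cK'$.

If one point has $\tau>0$ and the other has $\tau=0$ or is at infinity, the claim follows from \eqref{Lw}, since $\re(W_0+W_1y)>0$. Now let $\tau,\tau'>0$. By symmetry and homogeneity of $M$, we may assume that $\ell:=y-y'\geq0$, $\tau'=1$ and $\tau=e^s$. Put
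\[
\eta=e^{z\ell-\beta s},\qquad W=W_0+W_1y,\qquad W'=W_0+W_1y',\qquad A=e^{-s}|\eta|^2\re W+\re W' .
\]
By \eqref{Lw},
\[
e^{2ay'}M_{w_{z,\nu}}=A-\re\Bigl[\eta e^{-i\nu s}\bigl(e^{-s}W+\overline{W'}+i\nu(1-e^{-s})\bigr)\Bigr].
\]
Since $\E(i\nu e^{-i\nu s})=-k'(s)$, it follows that
\begin{equation}\label{avg}
e^{2ay'}\E M_{w_{z,\nu}}=k(s)I(s)+(1-k(s))\,\E A+k'(s)(1-e^{-s})\,\E\re\eta,
\end{equation}
where
\[
I(s)=\E\re\bigl[\,\overline{(\eta-1)}\,(e^{-s}W\eta-W')\bigr].
\]

The conditions $\re W_0>1$ and $\re W_1>0$ give
\[
A\geq e^{-s}|\eta|^2+1+\delta(1+y')\geq2|\eta|e^{-s/2}+\delta(1+y').
\]
Also $|k'(s)(1-e^{-s})|\leq2(1-k(s))e^{-s/2}$, because
\[
\frac{\sinh(s/2)}{s/2}\leq e^{\Lambda s^2/2}\leq\frac{e^{\Lambda s^2}-1}{\Lambda s^2}.
\]
So the last two terms of \eqref{avg} add up to at least $\delta(1+y')(1-k(s))$.

Next, whenever \eqref{Thlow} holds,
\[
I(0)=\Theta(\ell)+y'\,\E\bigl(\re W_1\,|e^{z\ell}-1|^2\bigr)\geq\delta(1+y')\hat\ell^{\,2}.
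\]
Note that $|We^{z\ell}|\leq C(1+y')$. Hence the two quantities $\eta-1$ and $(e^{-s}W\eta-W')/(1+y')$ are at most $C\hat\ell$ in modulus at $s=0$, and they differ from their values at $s=0$ by at most $C|s|e^{C|s|}$. By Young's inequality,
\[
I(s)\geq(1+y')\bigl(\delta\hat\ell^{\,2}-Cs^2e^{C|s|}\bigr).
\]
None of these constants depends on $\Lambda$. Since $1-k(s)\geq k(s)\Lambda s^2e^{\Lambda s^2/2}$, we obtain for large $\Lambda$
\[
e^{2ay'}\E M_{w_{z,\nu}}\geq\delta\,k(s)\,(\hat\ell^{\,2}+s^2).
\]
This holds for small $\ell$, and for all $\ell$ if the profile is monotone. As $(y,\log\tau)$ are coordinates on $\{\tau>0\}$, the claim follows, including the case of infinitesimal pairs.

\emph{Step 2: terminal pairs.} Let $v=(v_1,v_2)$. At $\tau=0$ we have $v=(\rho^{-\beta},0)$ and $\re\cL v_1=\alpha\rho^{-\beta-1}$, where
\[
\alpha=A_1-\beta+\bigl(4\beta(\beta+1)-2m\beta\bigr)\cos\varphi .
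\]
Choose $A_1>0$ so that $\alpha>0$. Then $\tilde M_v>0$ at the terminal pairs outside $\cK_0$, and at $\tau=0$ the form $H_v$ is positive in the direction $\partial_\rho$. At $\tau=0$, the constant $A_2$ enters $H_v$ only through the term $2A_2\rho^{-2\beta-3}d\tau^2$. For large $A_2$, therefore, $\tilde M_v>0$ at all terminal pairs.

The quotient $v_2/v_1$ is a strictly increasing function of $\tau/|\zeta|$, and once this ratio is known, $v_1$ determines $|\zeta|$. So $v$ is injective.

\emph{Step 3: superposition.} On the compact set $\cK'\cap\{\tilde M_v\leq0\}$ we have $\bar M>0$, and on the rest of $\cK'$ we have $\bar M\geq0$. Hence $L\bar M+\tilde M_v>0$ on $\cK'$ for a large constant $L$. Approximate $L\bar M$ uniformly by a finite sum $\sum_j t_j^2\tilde M_{w_{z_j,\nu_j}}$, and take $w=(t_jw_{z_j,\nu_j})_j$.
\end{proof}

The next lemma imposes the boundary condition. Let $Z_T=([0,1]\times[0,T])\setminus\{0\}$ and $\varpi(x,x')=(1+|x|+|x'|)^{q-1}$.

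\begin{lemma}\label{ball}
Suppose that a profile exists. Then there are $T>0$ and a smooth injective map $u\colon Z_T\to\C^N$ such that:
\begin{enumerate}
\item $u=u^0$ for $\rho\leq1/4$, and $\partial_\rho u=0$ at $\rho=1$.
\item $\Sigma=u(Z_T)$ is a closed subset of $\C^N$ and a smooth submanifold with corners. As functions of $x=u\in\Sigma$, both $\Delta u$ and $\partial_\tau u$ are smooth and bounded by $C(1+|x|)^q$. On tangent vectors to $\Sigma$, $H_u\geq\delta|du|^2$.
\item If the profile is monotone, then for $x=u(\zeta)$ and $x'=u(\zeta')$ we have $M_u\geq\delta\varpi|x-x'|^2$, and the increments of $\Delta u$ and $\partial_\tau u$ are at most $C\varpi|x-x'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi(\rho)$ solve $\Delta\psi=\psi$ near $\rho=1$, with $\psi(1)=1$ and $\psi'(1)=0$. Then $\psi''(1)>0$. So there is a smooth function $h$ on $(0,1]$ with $h'<0$ on $(0,1)$, such that $h=\rho^{-\beta}$ for $\rho\leq1/2$ and $h=\psi$ near $1$. Choose a smooth $\Gamma$ on $[1,\infty)$ with $\Gamma'>0$, such that $\Gamma(h)=h$ near $1$ and $\Gamma(h)=h^q$ for $h\geq2^\beta$. Put
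\[
u^1=\Bigl(0,\;\;h+\tau\bigl(\alpha\Gamma(h)-\cos\varphi\,\Delta h\bigr),\;\;\tau\Gamma(h)+A_3\tau^2\Bigr),\qquad u=\chi u^0+(1-\chi)u^1,
\]
where $\chi(\rho)\in[0,1]$ is smooth, equal to $1$ for $\rho\leq1/4$ and to $0$ for $\rho\geq1/2$.

Near $\rho=1$, the functions $u$, $\Delta u$ and $\partial_\tau u$ are polynomials in $(h,\tau)$. So property 1 holds, and these three functions are smooth in the coordinates $(h,\tau)$ for $0<\rho\leq1$.

At $\tau=0$ we have $u=(0,h,0)$, and the component of $\cL u$ paired with $h$ has real part $\alpha\Gamma(h)$. Hence $M_u>0$ for distinct points with $\tau=\tau'=0$. Likewise, at $\tau=0$ the form $H_{u^1}$ is positive in the direction $\partial_h$, and $A_3$ contributes $2A_3\Gamma(h)\,d\tau^2$. Choose $A_3$ so that this form is positive definite in $(dh,d\tau)$ for $1/4\leq\rho\leq1$. For $0<\rho\leq1/2$ we have $u^1-u^0=O(\tau^2)$, and therefore
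\[
H_u=\chi H_{u^0}+(1-\chi)H_{u^1}>0\qquad\text{at }\tau=0 .
\]

Take $\varepsilon>0$ small, and then $T\leq\varepsilon$ small. Up to order, every pair in $Z_T$ is of one of three types.

(i) $\rho,\rho'\leq1/4$. Here $u=u^0$ is injective and $|u^0|$ is comparable to $|\zeta|^{-\beta}$. The estimates in 2 follow by homogeneity. For 3, rescale to $1=|\zeta|\leq|\zeta'|$. The increments of $u^0$, $\Delta u^0$ and $\partial_\tau u^0$ are then at most $C\min\{1,|\zeta-\zeta'|\}$, while $M_{u^0}\geq\delta\min\{1,|\zeta-\zeta'|\}^2$. So $|x-x'|$ is comparable to this minimum. Scaling back introduces the factor $|\zeta|^{-1}$, which is comparable to $\varpi$.

(ii) $\rho\leq\varepsilon$ and $\rho'\geq1/4$. All quantities at $\zeta'$ are bounded independently of $\varepsilon$, while $|x|$ is large. So $x\neq x'$. In the monotone case, $u\cdot\cL u\geq\delta|x|^{q+1}$ at $\zeta$ and the other terms of $M_u$ are $O(|x|^q)$, which gives 3.

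(iii) $\rho,\rho'\geq\varepsilon$. Divide $M_u$ and $|x-x'|^2$ by the squared distance in the coordinates $(h,\tau)$. Both quotients extend continuously to infinitesimal pairs, and both are positive when $\tau=\tau'=0$. By compactness they have positive lower bounds if $T$ is small. This gives injectivity and the estimates in 2 and 3.

Finally, with the coordinate $h$ near $\rho=1$, the map $u$ is a proper injective immersion. This gives the remaining assertions about $\Sigma$.
\end{proof}

It remains to extend a monotone map smoothly from a submanifold, with control of its growth. We recall the following facts about monotone relations in $\R^n$ \cite{Brezis}:
\begin{enumerate}
\item Every monotone relation has a maximal monotone extension. A maximal monotone relation has a closed graph and a maximal monotone inverse.
\item Adding a continuous, everywhere defined monotone map preserves maximal monotonicity.
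\item A maximal monotone relation whose inverse is bounded on bounded sets is onto.
\end{enumerate}
Below, inequalities for Jacobians refer to their symmetric parts.

\begin{lemma}\label{ext}
Let $\Sigma\subset\R^n$ be a nonempty closed set that is a smooth submanifold with corners, and let $g\colon\Sigma\to\R^n$ be smooth.
\begin{enumerate}
\item If $\xi\cdot dg(\xi)>0$ for all nonzero tangent vectors $\xi$, then $g$ has a smooth extension to a neighborhood of $\Sigma$ whose Jacobian is positive definite.
\item Suppose that, for all $x,x'\in\Sigma$,
\begin{equation}\label{star}
(g(x)-g(x'))\cdot(x-x')\geq\delta\varpi|x-x'|^2,\qquad|g(x)-g(x')|\leq C\varpi|x-x'| .
\end{equation}
Then $g$ has a smooth extension $G$ to $\R^n$ such that $|G(x)|\leq C(1+|x|)^q$ and $J_G\geq\varepsilon_0I$ for some $\varepsilon_0>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Locally, $\Sigma$ lies in a submanifold of the same dimension without boundary. Let $\Pi$ be the nearest point projection onto it. Take any local extension of $g$ and add $L(x-\Pi x)$. For large $L$, the Jacobian is positive definite near the given point. Glue these local extensions by a partition of unity. They agree on $\Sigma$, so at points of $\Sigma$ the Jacobian of the result is a convex combination of their Jacobians.

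2. For small $\varepsilon_0>0$, the map $g(x)-2\varepsilon_0x$ still satisfies \eqref{star}. So it suffices to find an extension with $J_G\geq-\varepsilon_0I$, for a given $\varepsilon_0>0$.

Let $\Phi(y)=(1+|y|^2)^{(1-q)/(2q)}y$. Its Jacobian is symmetric and positive definite, and
\[
|\Phi(y)-\Phi(y')|\leq C(1+|y|+|y'|)^{1/q-1}|y-y'| .
\]
By \eqref{star}, $1+|g(x)|$ is comparable to $(1+|x|)^q$, and so $\Phi\circ g$ is Lipschitz on $\Sigma$. For small $\varepsilon>0$, the map $\Psi(x)=x-\varepsilon\Phi(g(x))$ is therefore bi-Lipschitz, and $g_1=g\circ\Psi^{-1}$ satisfies \eqref{star} on $\Sigma_1=\Psi(\Sigma)$. Extend $g_1$ by part 1.

We claim that $g_1$ is monotone on some open set $O\supset\Sigma_1$. For $x\in\Sigma_1$, choose $r_x>0$ such that $J_{g_1}>0$ on the ball of radius $3r_x$ about $x$. Given $\varepsilon_1\in(0,1)$, let $O_x$ be the set of $\tilde x$ with
\[
|\tilde x-x|<\varepsilon_1r_x,\qquad|g_1(\tilde x)-g_1(x)|<\varepsilon_1r_x .
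\]
Let $\tilde x\in O_x$ and $\tilde x'\in O_{x'}$, where $r_x\geq r_{x'}$. If $|x-x'|\leq r_x+r_{x'}$, both points lie in a ball on which $g_1$ is monotone. Otherwise, $\tilde x-\tilde x'$ and $g_1(\tilde x)-g_1(\tilde x')$ differ from $x-x'$ and $g_1(x)-g_1(x')$ by at most $\varepsilon_1|x-x'|$. For small $\varepsilon_1$, independent of $x$ and $x'$, their inner product is then positive by \eqref{star}. This proves the claim, with $O=\bigcup_xO_x$.

Let $\mathcal T$ be a maximal monotone extension of $g_1|_O$, and put $G_1=(\mathcal T^{-1}+\varepsilon\Phi)^{-1}$. This relation is maximal monotone. It is single valued, because $\Phi$ is strictly monotone. Fix $(x_0,y_0)\in\mathcal T$. If $y=G_1(x)$, then
\[
(x-\varepsilon\Phi(y)-x_0)\cdot(y-y_0)\geq0,
\]
and hence $|y|\leq C(1+|x|)^q$. By the facts recalled above, $G_1$ is everywhere defined and continuous. Moreover,
\[
G_1\bigl(x+\varepsilon\Phi(g_1(x))\bigr)=g_1(x)\qquad\text{for }x\in O .
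\]
The inner map equals $\Psi^{-1}$ on $\Sigma_1$, and its Jacobian $J_\Phi(J_\Phi^{-1}+\varepsilon J_{g_1})$ is invertible. So $G_1$ extends $g$, and is smooth on an open set $O'\supset\Sigma$.

Take a locally finite smooth partition of unity $(\chi_j)$ with compact supports, each of which is either contained in $O'$ or disjoint from $\Sigma$. Let $G^j=G_1$ if the support of $\chi_j$ lies in $O'$, and let $G^j$ be a mollification of $G_1$ otherwise. Each $G^j$ is monotone. The map $G=\sum_j\chi_jG^j$ is smooth, extends $g$, and satisfies
\[
J_G=\sum_j\chi_jJ_{G^j}+\sum_j(G^j-G_1)\otimes\nabla\chi_j .
\]
Since $G_1$ is continuous, the mollifications can be chosen so that the last sum has norm at most $\varepsilon_0$ and $|G-G_1|\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
We first pass from the complex number $b$ to diagonal diffusion.

\emph{Claim.} Let $B_0=P_0D_0P_0^{-1}$ have size $n_0$, and suppose that $\mathbf e^*B_0\mathbf e$ is a positive multiple of $e^{i\varphi}$ for some unit vector $\mathbf e\in\C^{n_0}$. If there is a profile for $(m,\varphi,\beta)$, then for some $N$ the pair $(I_{2N}\otimes P_0,\,I_{2N}\otimes D_0)$ weakly admits blow-up with exponent $q=1+1/\beta$. If the profile is monotone, this pair admits blow-up.

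\emph{Proof of Claim.} By rescaling time, we may assume that $\mathbf e^*B_0\mathbf e=b$. Take $u$ from Lemma \ref{ball}, and put
\[
U=u\otimes\mathbf e\in\C^N\otimes\C^{n_0}=\R^{2Nn_0},\qquad B=I_{2N}\otimes B_0,\qquad g=B\Delta U+\partial_\tau U .
\]
Then $(U(\zeta)-U(\zeta'))\cdot(g(\zeta)-g(\zeta'))=M_u(\zeta,\zeta')$ and $dU\cdot dg=H_u$. Regard $g$ as a function on the submanifold $U(Z_T)$.

If the profile is monotone, $g$ satisfies \eqref{star}, and part 2 of Lemma \ref{ext} gives an extension $G$. Otherwise, apply part 1 to $g(x)-\varepsilon_0x$, with $\varepsilon_0$ small. This gives an extension of $g$ with $J_G\geq\varepsilon_0I$ on a neighborhood of $U(Z_T)$. Shrink the neighborhood so that the growth bound holds on it, and multiply by a cutoff equal to $1$ near $U(Z_T)$.

In both cases $U(|\omega|^2,T-t)$ is a smooth solution of $U_t=B\Delta U-G(U)$ on the unit ball for $0\leq t<T$. It satisfies \eqref{bc}, and its modulus at $\omega=0$ is a positive multiple of $(T-t)^{-\beta}$. With $P=I_{2N}\otimes P_0$, take $F(x)=-P^{-1}G(Px)$ and the solution $P^{-1}U$. This proves the Claim.

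Now let $0<c<1$, $k=\sqrt{1-c^2}$ and $\varphi_0=\arccos c$. Let $S$ be the upper shift matrix of size $l$, and put
\[
B_0=\Bigl(I+k(1-\varepsilon)S+\frac{k\varepsilon}l\diag(1,\dots,l)\Bigr)\oplus\diag(1-k,1+k).
\]
This matrix is diagonalizable with positive eigenvalues. By polar decomposition of a diagonalizing matrix, it is orthogonally similar to a matrix $P_0D_0P_0^{-1}$. We have $\min_s\|sB_0-I\|=k$. So, by Lemma \ref{minmax}, $c(I_{2N}\otimes P_0,I_{2N}\otimes D_0)=c$ for every $N$.

Let $\mathbf e$ have entries $l^{-1/2}e^{ij(\varphi_0+\pi/2)}$ for $j\leq l$, followed by two zeros. As $l\to\infty$ and $\varepsilon\to0$,
\[
\mathbf e^*B_0\mathbf e\to1+ike^{i\varphi_0}=c\,e^{i\varphi_0}.
\]
Thus the Claim applies with angles $\varphi$ arbitrarily close to $\varphi_0$.

The inequality $q(m_*-4)>m_*$ is equivalent to $4(\beta+1)<m(1-\cos\varphi_0)$. If $c\leq5/6$, then
\[
\tan^2\frac{\varphi_0}2=\frac{1-c}{1+c}\geq\frac1{11}>\Bigl(\frac3{10}\Bigr)^2 .
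\]
So part 1 of Lemma \ref{profiles} proves parts 1 and 2 of the theorem.

For part 3, take $K=200K_0$ and $\beta=m_*/K$. For $\varphi$ near $\varphi_0$ we have $\sin^2\varphi>1-c$, and hence $\frac m{100}\sin^2\varphi-\beta\geq m_*/200\geq K_0$. Apply part 2 of Lemma \ref{profiles}.

For part 4, let $B_0$ be the matrix \eqref{two}, with fixed $d_1\neq d_2$. For $\mathbf e=(\sqrt{d_2},\sqrt{d_1}\,e^{i\vartheta})/\sqrt{d_1+d_2}$,
\begin{equation}\label{circle}
\mathbf e^*B_0\mathbf e=\frac{2d_1d_2}{d_1+d_2}\Bigl(1+\frac s{2\sqrt{d_1d_2}}\,e^{i\vartheta}\Bigr).
\end{equation}
If $s>2\sqrt{d_1d_2}$, every argument $\varphi$ occurs, and we apply part 3 of Lemma \ref{profiles}. The least eigenvalue $\lambda_0$ of the symmetric part of $B_0$ is then negative, and $\lambda_0\|B_0^{-1}\|\leq c(P,D)<0$ for every $N$. As $s\downarrow2\sqrt{d_1d_2}$, this lower bound tends to $0$.
\end{proof}

\noindent\textbf{Example 2.} Take the weight of Example 1 and any $d_1\neq d_2$, however close, and choose $\gamma$ so that
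\[
\frac{24}{25}<\frac{(d_1-d_2)^2}{4\gamma d_1d_2}<1 .
\]
Let $(P,D)$ consist of several diagonal copies of this pair. Then $P^2D+DP^2>0$. In dimensions $m\leq4$, Corollary \ref{uniform} shows that for every $F$ that is contractive on $\R^n$, all solutions are global and converge uniformly to each other. On the other hand, the circle \eqref{circle} contains a point whose argument satisfies $0<\cos\varphi<1/5$. By Lemma \ref{profiles} and the Claim, for a suitable number of copies there is a smooth $F$, contractive on $\R^n$, for which a solution on the unit ball of $\R^5$ blows up. Any two solutions of that system nevertheless approach each other in the weighted $L^2$ norm for as long as they exist.

\end{document}
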